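\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Critical Speed Ratio $\sqrt5$ in Group Pursuit\\ with Caputo Dynamics of Order Less Than One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a differential game in $\R^n$, $n\ge2$, between a finite group of pursuers and one evader. Their motions obey equations with the Caputo derivative of an order $\alpha\in(0,1)$ and locally Lipschitz drifts of at most linear growth. The controls enter additively, and their Euclidean norms are bounded by $a$ for the pursuers and by $b$ for the evader. For simple motions of the first order, Chernous'ko's theorem says that any advantage $b>a$ suffices for evasion. We prove that, for every $\alpha\in(0,1)$, the critical ratio $b/a$ equals $\sqrt5$. If $b<\sqrt5\,a$, every finite group placed densely enough around the evader achieves exact capture. If $b>\sqrt5\,a$, then, on any finite time interval, the evader avoids any finite group starting away from it, while following arbitrarily closely a prescribed motion whose control is bounded by $\sqrt{b^2-4a^2}$. For systems without drift, this bound is sharp as well. The case $b=\sqrt5\,a$ is left open.
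\end{abstract}

\section{Introduction}

This paper concerns evasion from a group of pursuers when all participants move according to fractional differential equations. The necessary background on such equations can be found in \cite{Diethelm,SKM}.

For the first order simple motions $\dot x_j=u_j$, $\dot y=v$ in $\R^n$, $n\ge2$, with $\|u_j\|\le a$ and $\|v\|\le b$, the answer is classical. If $b<a$, one pursuer is enough. If $b=a$, the evader is captured exactly when it starts in the interior of the convex hull of the pursuers \cite{Pshenichnyi}. If $b>a$, it avoids any finite number of pursuers without leaving a small neighborhood of a prescribed straight motion (Chernous'ko \cite{Chernousko}; see also \cite{AHRW}). Thus, the critical ratio $b/a$ equals one.

Fractional pursuit-evasion games have been studied mostly for linear systems. Sufficient conditions for capture are given in \cite{CM,Machtakova,MP} and, under integral constraints, in \cite{Petrov}. Evasion from a group of pursuers having the same control set as the evader is treated in \cite{Bannikov}. For non-linear systems, Gomoyunov \cite{G20} proved that the game has a value and constructed optimal feedback procedures; an extension to Volterra equations is given in \cite{G24}. His theorem applies to the game whose quality index is the least distance between the evader and the pursuers, but it does not tell whether the value is positive. As far as we know, it was unknown what advantage lets a fractional evader escape from arbitrarily large groups, and even whether some fixed advantage does.

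Our main result is that, for all $\alpha\in(0,1)$ and $n\ge2$, the critical ratio equals $\sqrt5$. If $b<\sqrt5\,a$, a sufficiently dense finite group around the evader captures it exactly, although each pursuer may be less than half as fast. If $b>\sqrt5\,a$, the evader avoids every finite group and can at the same time follow any motion of speed at most $\sqrt{b^2-4a^2}$. Both statements allow non-linear drifts satisfying the usual conditions. For systems without drift, we also show that no faster motion can be followed against all finite groups. We do not decide the case $b=\sqrt5\,a$.

The constants come from two effects of memory. First, in a short time $h$, a control shifts the state by a distance of order $h^\alpha\gg h$. Hence, a smooth motion is almost at rest on small scales, and slow pursuers can accompany it in turns. Second, the shift is determined by the difference between the current control and the recent one, so a pursuer that reverses its control has relative speed $2a$. Suppose now that the recent control of the evader is $\beta e$, $\|e\|=1$, and that the accompanying pursuers confine its mean control to the ball of radius $\beta$. To leave them behind, the evader reverses its control, which helps if $2\beta>2a$. Once free, it has to run sideways without losing ground along $e$, which is possible if $b^2>\beta^2+4a^2$. These two inequalities are compatible exactly when $b^2>5a^2$.

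The proof of capture shows that a group which limits the mean speed of the evader can be built into a larger group which limits it further. The larger group is steered by an auxiliary system, in the spirit of control with a guide \cite{KS,G20}. The invariance argument for this system is related to the use of convex Lyapunov functions in \cite{G18}. The proof of evasion borrows the idea of maneuvers on nested scales from \cite{Chernousko}, and the choice of a constant control lying off a curve from Pontryagin and Mishchenko \cite{PM}. Unlike in \cite{Chernousko,AHRW}, the induction is on the number of pursuers that can be near the evader simultaneously, and its step consumes no reserve of speed.

Section~\ref{sec_not} collects properties of fractional integrals. The game is described in Sect.~\ref{sec_game}. The control procedures of the pursuers and of the evader are constructed in Sects.~\ref{sec_pur} and~\ref{sec_ev}. The main theorems are stated and proved in Sect.~\ref{sec_main}, and Sect.~\ref{sec_concl} lists the remaining questions.

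\section{Notations and Definitions}\label{sec_not}

Fix $n\ge2$ and $\alpha\in(0,1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $B(R)$ for the closed ball of radius $R$ centered at the origin, and $\|\cdot\|_\infty$ for the norm of $L^\infty$. Put
\[
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad K(t)=\frac{t^\alpha}{\Gamma(\alpha+1)},\qquad
(I_sw)(t)=\int_s^tk(t-t')w(t')\,dt',\qquad I=I_0 .
\]
A scalar or vector function $x=x(0)+Iw$ with $w\in L^\infty$ is called a \emph{path}. The function $w$ is its Caputo derivative ${}^CD^\alpha x$. We call $w$ the \emph{control} and $\|w\|_\infty$ the \emph{speed} of the path. By the semigroup property of fractional integrals,
\begin{equation}\label{primitive}
\int_0^tw(t')\,dt'=\frac1{\Gamma(1-\alpha)}\int_0^t\frac{x(t')-x(0)}{(t-t')^\alpha}\,dt' .
\end{equation}
For $\tau>0$, the rescaled path $\tau^{-\alpha}x(\tau t)$ has the control $w(\tau t)$. Paths are extended to $t<0$ by their initial values. As in \cite{G24}, we use the continuation of a path by the zero control after a time $s$:
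\[
x^{[s]}(t)=x(t)-(I_sw)(t)=x(0)+\int_0^sk(t-t')w(t')\,dt',\qquad t\ge s .
\]
It is determined by the history of $x$ on $[0,s]$.

\begin{proposition}\label{prop_memory}
Let $x$ be a path with a control $w$, $\|w\|_\infty\le A$, and let $0\le s<t$.
\begin{enumerate}
\item[\rm(a)] One has $\|\frac d{dt}x^{[s]}(t)\|\le A(k(t-s)-k(t))$ and $\|x(t)-x(s)\|\le2AK(t-s)$.
\item[\rm(b)] One has $x^{[s]}(t)=\int_{-\infty}^s\Pi(t')x(t')\,dt'$ with the probability density
\[
\Pi(t')=\frac{\sin\pi\alpha}{\pi}\,\frac{(t-s)^\alpha}{(s-t')^\alpha(t-t')},\qquad t'<s .
\]
\item[\rm(c)] If $w$ is scalar, $\tau>0$, and $\int_{t'}^tw\le A\tau$ for all $t'\in[s,t]$, then $(I_sw)(t)\le AK(\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality in (a) follows by differentiation under the integral sign. Together with $\|(I_sw)(t)\|\le AK(t-s)$, it gives the second one. The classical formula (b) follows from Fubini's theorem and the beta integrals
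\[
\int_0^\infty\frac{h^\alpha\,dr}{r^\alpha(h+r)}=\frac\pi{\sin\pi\alpha},\qquad
\int_0^S\frac{h^\alpha(S-r)^{\alpha-1}}{r^\alpha(h+r)}\,dr=\frac{\pi\,(h+S)^{\alpha-1}}{\sin\pi\alpha}.
\]
In (c), we have
\[
(I_sw)(t)=\int_0^\infty|\dot k(r)|\int_{\max\{s,t-r\}}^tw(t')\,dt'\,dr
\le A\int_0^\infty|\dot k(r)|\min\{r,\tau\}\,dr=AK(\tau).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop_cut}
Put $c_\alpha=\alpha/\Gamma(1-\alpha)$.
\begin{enumerate}
\item[\rm(a)] A function with Lipschitz constant $A$ and oscillation at most $Ah$ is a path of speed at most $CAh^{1-\alpha}$, where $C$ depends only on $\alpha$.
\item[\rm(b)] If $x$ is a path with a control $w$ and $\varphi$ is a scalar Lipschitz function, then $\varphi x$ is a path with the control
\[
\varphi(t)w(t)+c_\alpha\int_{-\infty}^t\frac{(\varphi(t)-\varphi(t'))\,x(t')}{(t-t')^{1+\alpha}}\,dt' .
\]
\end{enumerate}
\end{proposition}

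\begin{proof}
A Lipschitz function $x$ is a path whose control is given by Marchaud's formula $c_\alpha\int_{-\infty}^t(x(t)-x(t'))(t-t')^{-1-\alpha}dt'$ (see \cite[\S\,13.1]{SKM}). This gives (a). It also gives (b) when $w$ is smooth and vanishes near zero. A general $w$ is the almost everywhere limit of a bounded sequence of such functions. The corresponding paths converge uniformly, and (b) follows in the limit.
\end{proof}

\section{Pursuit-Evasion Game with Fractional Dynamics}\label{sec_game}

\subsection{Fractional Order System}

The motions of $N$ pursuers and of the evader on an interval $[0,T]$ satisfy
\begin{equation}\label{system}
\begin{aligned}
({}^CD^\alpha x_j)(t)&=f(t,x_j(t))+u_j(t),& x_j(0)&=x_j^0,& \|u_j(t)\|&\le a,\quad j=1,\dots,N,\\
({}^CD^\alpha y)(t)&=g(t,y(t))+v(t),& y(0)&=y^0,& \|v(t)\|&\le b .
\end{aligned}
\end{equation}
Here $a,b>0$, the functions $u_j$ and $v$ are measurable, and $f,g:[0,T]\times\R^n\to\R^n$ meet the following conditions:
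\begin{description}
\item[$(A.1)$] $f$ and $g$ are continuous.
\item[$(A.2)$] On every ball, $f$ and $g$ are Lipschitz in the state variable, uniformly in $t$.
\item[$(A.3)$] $\|f(t,x)\|+\|g(t,x)\|\le c(1+\|x\|)$ for some $c>0$ and all $(t,x)$.
\end{description}
Then any controls generate unique motions. For fixed initial points, all motions are uniformly bounded and equicontinuous \cite[Sect.~3]{G20}. By the fractional Gronwall inequality \cite[Lemma~6.19]{Diethelm}, they depend continuously on the controls in the norm $\|\cdot\|_\infty$. \emph{Capture} means that $x_j(t)=y(t)$ for some $j$ and $t$.

\subsection{Strategies and the Game Value}\label{sec_value}

A \emph{strategy} of the pursuers is a non-anticipative map $v\mapsto(u_1,\dots,u_N)$: inputs that agree almost everywhere on $[0,t]$ have images that agree almost everywhere on $[0,t]$. Strategies of the evader are defined symmetrically. The pursuers minimize, and the evader maximizes, the quality index
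\begin{equation}\label{index}
\gamma=\min_{1\le j\le N}\ \min_{t\in[0,T]}\|x_j(t)-y(t)\| .
\end{equation}
This index is continuous in the uniform norm, and system \eqref{system} satisfies the Isaacs condition. Therefore, by \cite[Theorem~1]{G20}, the best results that the two sides can guarantee by their strategies are equal to the same number $\rho$, the value of the game. By the same theorem, for every $\zeta>0$, each side guarantees $\rho$ up to $\zeta$ by a feedback procedure that works on a finite partition of $[0,T]$ and does not observe the opponent's control.

Our aim is to find out for which $a$ and $b$ the value is positive for all $N$ and all $x_j^0\ne y^0$. The answer is given in Theorem~\ref{thm_main} (see Sect.~\ref{sec_main}). When $b>\sqrt5\,a$, we write
\[
b_*=\sqrt{b^2-4a^2}>a .
\]

\section{Control Procedure of the Pursuers}\label{sec_pur}

In this section, there are no drifts and the time interval is $[0,1]$.

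\subsection{Traps}

A \emph{free term} is a continuous function $p:[0,1]\to\R^n$, locally Lipschitz on $(0,1]$, such that
\[
\|p(0)\|\le1,\qquad\|\dot p(t)\|\le(a+b)k(t)\quad\text{for a.e. }t .
\]
It represents the influence of the past and is known to the pursuers in advance.

Let $\beta\in\R$. A \emph{$\beta$-trap} consists of a number $a'\in(0,a)$, called its speed, finitely many points $z_1,\dots,z_N$, and, for each free term $p$, a strategy of the pursuers with $\|u_j\|_\infty\le a'$. It is required that, for every $p$ and every $v$ with $\|v\|_\infty\le b$, the motions
\[
x_j=z_j+Iu_j,\qquad y=p+Iv
\]
either lead to capture on $[0,1]$ or satisfy $\|\int_0^1v\|\le\beta$. The points $z_j$ do not depend on $p$ and need not be distinct.

One motionless pursuer forms a $b$-trap. A $\beta$-trap with $\beta<0$ always captures.

\subsection{Repeated Use of a Trap}

The evader decides how close it lets the pursuers come. So, a trap has to be used an unbounded number of times, at scales that are not known in advance. The next lemma does this with a fixed number of pursuers. In it, $X$ indicates the place, and $d$ the scale.

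\begin{lemma}\label{lem_relay}
Let a $\beta$-trap of speed $a'$ be given, and let $a'<a''<a$. There exist $L,N'\in\mathbb N$ and $\eta_0>0$ such that the following holds for each $\eta\in(0,\eta_0]$. Let $y=p+Iv$, where $p$ is a free term and $\|v\|_\infty\le b$. Suppose that a path $X$ of speed at most $a'$ and a positive scalar path $d$ of speed at most $1$ are generated from $v$ non-anticipatively on an interval $[0,t_f)$, $t_f\le1$. Then $[\eta d(0)^{1/\alpha},t_f)$ is covered by consecutive intervals $W$, called windows, which are determined by $d$ and satisfy
\begin{equation}\label{window}
\frac{\eta}{4L}\,d(t)^{1/\alpha}\le|W|\le\frac{4\eta}{L}\,d(t)^{1/\alpha},\qquad t\in W\cap[0,t_f).
\end{equation}
Moreover, $N'$ pursuers of speed at most $a''$ starting at $X(0)$ have a strategy with the following property. If $W=[s,s+\tau]\subset[0,t_f)$ is a window and $\|y(s)-X(s)\|\le\tau^\alpha$, then either capture occurs on $W$ or $\|\int_Wv\|\le\beta\tau$.
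\end{lemma}

\begin{proof}
All functions below are considered for $t<t_f$; afterwards, the pursuers use zero controls. Put $D=d^{1/\alpha}$, $T_{-1}=T_0=0$, and
\[
\Theta_m=\eta D(T_{m-1}),\qquad T_{m+1}=T_m+\Theta_m,\qquad m\ge0 .
\]
If $D(T_{m-1})\le2D(T_m)$, then Proposition~\ref{prop_memory}(a) gives $|d(t)-d(T_m)|\le2K(2\eta)d(T_m)$ on $[T_m,T_{m+1}]$. Hence, for a small $\eta_0\le1$ depending only on $\alpha$, induction yields $1/2\le D(t)/D(T_m)\le2$ on each $[T_m,T_{m+1}]$. In particular, $1/2\le\Theta_{m+1}/\Theta_m\le2$. For $m\ge1$, divide $[T_m,T_{m+1}]$ into $L$ windows of length $\tau_m=\Theta_m/L$. Then \eqref{window} holds.

Let $W=[s,s+\tau_m]\subset[0,1]$ be a window. By Proposition~\ref{prop_memory}(a), the derivative of $P=p+(Iv)^{[s]}-X^{[s]}$ is bounded in norm by
\[
(a+b)k(t)+(a+b)(k(t-s)-k(t))=(a+b)k(t-s).
\]
So, if $\|y(s)-X(s)\|\le\tau_m^\alpha$, the function $\tau_m^{-\alpha}P(s+\tau_mt)$ is a free term known at time $s$. Since $y-X^{[s]}=P+I_sv$, the rescaled trap provides controls $u_1^W,\dots,u_N^W$ on $W$ such that the motions
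\begin{equation}\label{desired}
X^{[s]}(t)+\tau_m^\alpha z_j+(I_su_j^W)(t),\qquad t\in W,
\end{equation}
have the required property. For all other windows, put $u_j^W=0$. It remains to realize the motions \eqref{desired}.

Let $\varphi_m$ be the continuous function that equals $1$ on $[T_m,T_{m+1}]$, vanishes outside $[T_{m-1},T_{m+2}]$, and is affine on the two remaining intervals. Let $u_X$ be the control of $X$. We take $N'=3LN$ pursuers, indexed by $i\in\{0,1,2\}$, $l\le L$, and $j\le N$. The pursuer $(i,l,j)$ moves along
\[
x=X+\sum_{m\ge1,\ m\equiv i\ (\mathrm{mod}\ 3)}\varphi_m\zeta_m,\qquad
\zeta_m=\tau_m^\alpha z_j+I\big((u_j^{W_m}-u_X)\mathbf 1_{W_m}\big),
\]
where $W_m$ is the $l$-th window of $[T_m,T_{m+1}]$. This rule is non-anticipative, since $\Theta_m$ is known at time $T_{m-1}$. The supports of the summands do not overlap, so $x$ coincides with \eqref{desired} on $W_m$.

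By Proposition~\ref{prop_cut}(b), the control of $x$ equals $u_j^{W_m}$ on these windows and $u_X$ elsewhere, plus the sum of the terms
\[
E_m(t)=c_\alpha\int_{-\infty}^t\frac{(\varphi_m(t)-\varphi_m(t'))\,\zeta_m(t')}{(t-t')^{1+\alpha}}\,dt' .
\]
Let $C$ denote constants that depend only on $\alpha$, $a$, and the trap. We have $\|\zeta_m\|_\infty\le C\tau_m^\alpha$, and $\varphi_m$ has Lipschitz constant $2/\Theta_m$. Thus, $\|E_m\|_\infty\le CL^{-\alpha}$.

Let $t\in[T_\nu,T_{\nu+1})$. Then $E_m(t)=0$ for $m\ge\nu+2$, so it remains to sum the terms with $m\le\nu-3$, if there are any. The corresponding $\varphi_m$ vanish after $s=T_{\nu-1}$, and $\|\varphi_m\zeta_m\|\le C(\eta/L)^\alpha d$ pointwise. Also, $t-s$ is comparable with $\eta D(t)$. Since $d>0$, Proposition~\ref{prop_memory}(b) gives
\[
\int_{-\infty}^s\frac{d(t')\,dt'}{(t-t')^{1+\alpha}}\le\frac{C\,d^{[s]}(t)}{(t-s)^\alpha}
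\le\frac{C\,(d(t)+K(t-s))}{(t-s)^\alpha}\le C\eta^{-\alpha}.
\]
Hence, these terms contribute at most $CL^{-\alpha}$ in total. The speed of $x$ is therefore at most $a'+CL^{-\alpha}$, and it suffices to take $L$ large.
\end{proof}

\subsection{Improvement of a Trap}

\begin{lemma}\label{lem_improve}
Let $0<a_1<a$ and $b_1>b$. There exists $\delta>0$ with the following property. Suppose that $\beta\in[0,b]$ satisfies one of the conditions
\[
{\rm(i)}\ \ b_1^2-\beta^2\le4a_1^2,\qquad\qquad{\rm(ii)}\ \ \beta\le a_1 .
\]
If there is a $\beta$-trap, then there is a $(\beta-\delta/2)$-trap.
\end{lemma}

\begin{proof}
Fix $a_1<a_2<a_3<a$, and put $\kappa=\min\{b_1-b,a_2-a_1\}/4$ and $M=2(a+b_1)$. Choose $\eps\in(0,1)$ and then $\mu\in(0,1)$ so that
\[
\eps M\le\kappa,\quad a_2+\eps(2a_2+M)<a_3,\quad 4\mu b\le\eps\kappa,\quad 4a_1^2+2b\mu M\le(a_1+a_2)^2 .
\]
Put $\delta=\mu\eps\kappa/8$. This number depends neither on $\beta$ nor on the given trap.

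For each unit vector $e$, we construct a finite group of pursuers, of speed less than $a$ and with initial points independent of $p$, that either captures the evader or ensures
\begin{equation}\label{directional}
\int_0^1\langle v,e\rangle\,dt\le\beta-3\delta/4 .
\end{equation}
This is enough. Indeed, take a finite set of unit vectors such that $\max_e\langle w,e\rangle\ge\|w\|-\delta/4$ for all $w\in B(b)$, and unite the corresponding groups.

\emph{Step 1: the guide.} For $\omega\in\R^n$, write $\omega_e=\langle\omega,e\rangle$ and $\omega_\perp=\omega-\omega_ee$. Fix one of the conditions (i), (ii) that holds. Put $r=b_1$ in case (i) and $r=a_2$ in case (ii), so that $r-\beta\ge4\kappa$. The open set
\[
\Omega=\big\{\omega:\ \|\omega+\beta e\|<r,\ \ \omega_e<-\mu\max\{\|\omega_\perp\|,\kappa\}\big\}
\]
lies in $B(M)$ and contains $-2\kappa e$. Take a Lipschitz function $\psi:\R^n\to[-\eps,1]$ that equals $-\eps$ on $B(2\kappa)$ and $1$ outside $B(3\kappa)$. Put $d_0=\delta\,\Gamma(2-\alpha)/(8\kappa)$, and consider the system
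\begin{equation}\label{guide}
q=-2\kappa d_0e+I\big(v-(\beta-\delta)e-\eps\omega_\perp\big),\qquad d=d_0+I\psi(\omega),\qquad\omega=q/d .
\end{equation}
Here $q$ will be the position of the evader relative to the center of the group, and $d$ will be the size of the group.

In the domain where $d>0$ and $\omega\in\Omega$, the right-hand sides are bounded and locally Lipschitz. Let $[0,t_f)$, $t_f\le1$, be the maximal interval on which the solution stays in this domain. The solution is unique, depends on $v$ non-anticipatively, and extends continuously to $t_f$. There is $t_s>0$ such that $t_f\ge2t_s$ for all $v$.

If $d(t_f)>0$ and $\omega(t_f)\in\Omega$, then $t_f=1$ and $q_e<0$ on $[0,1]$. In this case, \eqref{primitive} gives
\[
\int_0^1(v_e-\beta+\delta)\,dt\le\frac{2\kappa d_0}{\Gamma(2-\alpha)}=\frac\delta4,
\]
which is \eqref{directional}. It remains to ensure capture when $d(t_f)=0$, and when $d(t_f)>0$ and $\omega(t_f)\in\partial\Omega$.

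By Proposition~\ref{prop_memory}(a) and the boundedness of $d$, there is $\lambda>0$, independent of $v$, with the following property. If $d(t_f)>0$, then $H=\lambda d(t_f)^{1/\alpha}$ does not exceed $t_s$, and
\begin{equation}\label{slow}
\|\omega(t)-\omega(t_f)\|\le\kappa/2,\qquad d(t)^{1/\alpha}\le2d(t_f)^{1/\alpha},\qquad t\in[t_f-H,t_f].
\end{equation}
We may assume that the speed $a'$ of the given trap is at least $a_3$. Fix $a''\in(a',a)$, and take $L$ and $\eta_0$ from Lemma~\ref{lem_relay}. Fix $\eta\in(0,\eta_0]$ with $\eta d_0^{1/\alpha}\le t_s$; one more upper bound on $\eta$ will appear in Step 3. Let $\Xi\subset B(2a_2)$ be a finite $(\eta/(4L))^\alpha$-net of $B(2a_2)$ that contains $0$.

\emph{Step 2: the group.} We construct finitely many paths of speed at most $a_3$, called carriers, such that
\begin{equation}\label{carriers}
\text{for all }t\in[t_s,t_f]\text{ and }\xi\in\Xi,\text{ some carrier is at }y(t)-q(t)+d(t)\xi\text{ at time }t .
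\end{equation}
The functions
\[
G_\xi(t)=p(t)+2\kappa d_0e+K(t)\big((\beta-\delta)e+\xi/2\big)
\]
are known in advance. For some $C_1$ independent of $p$ and $\xi$, they take values in $B(C_1)$ and have Lipschitz constant $C_1$ on $[t_s/2,1]$. Let $0<h\le t_s/2$. Cover $[t_s,1]$ by finitely many closed subintervals $J$ of length $h$, and put $\chi_J(t)=\max\{0,1-\operatorname{dist}(t,J)/h\}$. For every $\xi\in\Xi$, every $J$, and every $z$ from a fixed finite $h$-net of $B(C_1)$, define the carrier
\[
X=z+\eps I\omega_\perp+(d-K/2)\xi+\chi_J(G_\xi-z).
\]
The last term is included only if $\|G_\xi-z\|\le h$ at the left end of $J$. For given $\xi$ and $J$, this happens for some $z$, and then $X=y-q+d\xi$ on $J\cap[0,t_f]$. This proves \eqref{carriers}.

The last term is bounded by $(1+2C_1)h$ and has Lipschitz constant $1+3C_1$. By Proposition~\ref{prop_cut}(a), its speed is $O(h^{1-\alpha})$. The rest of $X$ has the control $\eps\omega_\perp+(\psi(\omega)-1/2)\xi$, whose norm is at most $\eps M+(1+2\eps)a_2<a_3$. Thus, for small $h$, all carriers have speed at most $a_3$. Their initial points $z+d_0\xi$ do not depend on $p$.

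To each carrier we assign one pursuer that moves along it, and $N'$ pursuers controlled according to Lemma~\ref{lem_relay}. If $d(t_f)=0$, then $q(t_f)=0$, and \eqref{carriers} with $\xi=0$ gives capture.

\emph{Step 3: the boundary of $\Omega$.} Suppose that there is no capture, $d(t_f)>0$, and $\omega^*=\omega(t_f)\in\partial\Omega$. We derive a contradiction. Call $\omega^*$ spherical if $\|\omega^*+\beta e\|=r$.

In case (ii), we have $\|\omega^*\|\le r+\beta\le a_1+a_2$. The same bound holds in case (i) if $\omega^*$ is not spherical, because then $|\omega_e^*|\le\mu M$ and
\[
\|\omega^*\|^2=\|\omega^*+\beta e\|^2-\beta^2-2\beta\omega_e^*\le4a_1^2+2b\mu M .
\]
In these situations, \eqref{slow} gives $\omega(t)\in B(2a_2)$ on $[t_f-H,t_f]$. Let $W=[s,s+\tau]$ be a window contained in $[t_f-H,t_f)$, and let $\bar v$ be the mean of $v$ over $W$. By \eqref{window}, \eqref{carriers}, and the choice of $\Xi$, some carrier is within $\tau^\alpha$ of $y(s)$ at time $s$. Hence, $\|\bar v\|\le\beta$ by Lemma~\ref{lem_relay}. In the remaining situation, case (i) with spherical $\omega^*$, we use $\|\bar v\|\le b\le r-4\kappa$.

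We now find a linear function $F$ of $(q,d)$ such that $F\le0$ on $[0,t_f]$, $F(t_f)=0$, and the control $w$ of $F$ has mean $\bar w\le-2\delta$ over each such window. The formulas for $w$ below hold on $[t_f-H,t_f]$.
\begin{itemize}
\item Let $\omega^*$ be spherical. Put $\nu=(\omega^*+\beta e)/r$ and $F=\langle\nu,q+\beta de\rangle-rd$. Since $\|\omega^*\|\ge4\kappa$, \eqref{slow} gives $\psi(\omega)=1$. So, $w=\langle\nu,v+\delta e-\eps\omega_\perp\rangle-r$. In both cases (i) and (ii), $\|\bar v\|\le r-4\kappa$, whence $\bar w\le-4\kappa+\delta+\kappa\le-2\delta$.
\item Let $\omega^*$ be non-spherical with $\|\omega^*_\perp\|\ge\kappa$. Put $\nu=\omega^*_\perp/\|\omega^*_\perp\|$ and $F=\langle e+\mu\nu,q\rangle$. Then $w=\langle e+\mu\nu,v\rangle-\beta+\delta-\mu\eps\langle\nu,\omega_\perp\rangle$, and $\langle\nu,\omega_\perp\rangle\ge\kappa/2$ by \eqref{slow}. Hence, $\bar w\le b\mu^2/2+\delta-\mu\eps\kappa/2\le-2\delta$.
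\item Let $\omega^*$ be non-spherical with $\|\omega^*_\perp\|<\kappa$. Put $F=q_e+\mu\kappa d$. Since $\|\omega^*\|\le\sqrt2\,\kappa$, \eqref{slow} gives $\psi(\omega)=-\eps$. So, $w=v_e-\beta+\delta-\mu\kappa\eps$ and $\bar w\le-7\delta$.
\end{itemize}
In all cases, $|w+2\delta|\le A$, where $A$ depends only on $a$ and $b_1$. By \eqref{window} and \eqref{slow}, the windows that meet $[t_f-H,t_f)$ have length at most $8\eta H/\lambda$. An interval $[t',t_f)$ with $t'\ge t_f-H$ consists of whole windows and at most two parts of windows. Therefore, $\int_{t'}^{t_f}(w+2\delta)\le16A\eta H/\lambda$. By Proposition~\ref{prop_memory}(b) and (c),
\[
0=F(t_f)=F^{[t_f-H]}(t_f)+(I_{t_f-H}w)(t_f)\le\big(A(16\eta/\lambda)^\alpha-2\delta\big)K(H).
\]
This is impossible if $\eta$ was chosen so that $A(16\eta/\lambda)^\alpha<2\delta$.
\end{proof}

\begin{proposition}\label{prop_trap}
If $b<\sqrt5\,a$, there is a $\beta$-trap with $\beta<0$. If $b>\sqrt5\,a$, there is a $\beta_0$-trap for every $\beta_0>b_*$.
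\end{proposition}

\begin{proof}
In the first case, choose $a_1<a$ and $b_1>b$ with $b_1^2\le5a_1^2$. Then every $\beta\in[0,b]$ satisfies (i) or (ii). In the second case, choose them with $b_1^2-\beta_0^2\le4a_1^2$. Then every $\beta\in[\beta_0,b]$ satisfies (i). In both cases, start from a $b$-trap and apply Lemma~\ref{lem_improve} finitely many times.
\end{proof}

\section{Control Procedure of the Evader}\label{sec_ev}

In this section, $b>\sqrt5\,a$. Fix $N$ and positive numbers $T$, $r_*$, $C_0$. On $[0,T]$, consider the motions
\begin{equation}\label{aux}
y=Iv,\qquad x_j=p_j+Iu_j,\qquad\|u_j\|_\infty\le a,\quad\|p_j(0)\|\ge r_*,\quad\|\dot p_j(t)\|\le C_0k(t),
\end{equation}
where the functions $p_j$ are continuous on $[0,T]$ and locally Lipschitz on $(0,T]$. They are not known to the evader in advance. A \emph{rule} is a non-anticipative map from the data $(p_j,u_j)_{j\le N}$ to controls $v$ with $\|v\|_\infty\le b$. Two rules are \emph{$\eps$-close} if their paths differ by at most $\eps$ for all data. All constants below are uniform in the data. By Proposition~\ref{prop_memory}(a),
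\begin{equation}\label{holder}
\|(x_j-y)(t)-(x_j-y)(s)\|\le C_HK(t-s),\qquad s\le t,\qquad C_H=C_0+2a+2b .
\end{equation}

\subsection{Safe Rules}

Fix $\beta\in(a,b_*)$. A rule is \emph{$m$-safe} with a radius $r>0$ if, for all data, the following conditions hold:
\begin{description}
\item[$(S.1)$] At each time, at most $m$ pursuers are within distance $r$ of the evader.
\item[$(S.2)$] $\|v(t)\|\le\beta$ for almost every $t$ at which some pursuer is within distance $r$ of the evader.
\end{description}
A fixed control bounded by $\beta$ is $N$-safe, and a $0$-safe rule ensures evasion. We first bring a safe rule to a regular form.

\begin{lemma}\label{lem_regular}
For every $m$-safe rule and every $\eps>0$, there is an $\eps$-close $m$-safe rule of the form $v(t)=S(t)e(t)$. Here $S(t)\in[\beta,b]$, the vector $e(t)$ belongs to an orthonormal pair $e(t),e^\perp(t)$, and the functions $S$, $e$, $e^\perp$ are non-anticipative and uniformly Lipschitz.
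\end{lemma}

\begin{proof}
Let $v_0$, $y_0$, and $r$ be the control, path, and radius of the given rule. Take a small $h>0$. Let $\bar v_i$ be the mean of $v_0$ over $[(i-1)h,ih]$, and let $\bar v_0=0$. Put $S_i=\max\{\beta,\|\bar v_i\|\}$. Since $n\ge2$, we can write $\bar v_i=S_i(e_i^++e_i^-)/2$, where $e_i^\pm$ are the first columns of some matrices $Q_i^\pm\in SO(n)$.

Let $(S,Q)$ equal $(S_i,Q_i^+)$ on the first half of $[ih,(i+1)h]$ and $(S_i,Q_i^-)$ on the second half. Replace each jump by a transition during the next $h^2$ units of time, affine in $S$ and along a shortest geodesic of $SO(n)$ in $Q$. Let $e$ and $e^\perp$ be the first two columns of $Q$.

The integral of $v=Se$ over $[ih,(i+1)h]$ equals $h\bar v_i+O(h^2)$. So, the integral of $v-v_0$ over any interval is $O(h)$. By Proposition~\ref{prop_memory}(c), applied to the projections onto unit vectors, $\|Iv-y_0\|_\infty=O(h^\alpha)$. Choose $h$ so that this norm is at most $\min\{\eps,r/4\}$ and $C_HK(3h)\le r/2$. By \eqref{holder}, a pursuer within $r/4$ of $(Iv)(t)$ was within $r$ of $y_0$ during $[t-3h,t]\cap[0,T]$. Hence, $\|v_0\|\le\beta$ there, and $S(t)=\beta$. Thus, the new rule is $m$-safe with the radius $r/4$.
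\end{proof}

\subsection{Evasive Maneuver}

\begin{lemma}\label{lem_maneuver}
Let $m\ge1$. For every $m$-safe rule and every $\eps>0$, there is an $\eps$-close $(m-1)$-safe rule.
\end{lemma}

\begin{proof}
We may assume that the given rule $v_0=Se$ has the form from Lemma~\ref{lem_regular}. Let $y_0$ and $r_0$ be its path and radius. Since $a<\beta<b_*$, there is a number $\ell$ such that
\[
2a<\ell\le2\beta,\qquad\beta^2+\ell^2\le b^2 .
\]
Put $\Delta=\ell/2-a\in(0,\beta-a]$. Take a small $\theta>0$, and put $r=\Delta K(\theta^4)/4$. Below, $c$ and $C$ denote positive constants independent of $\theta$. The symbol $o(\cdot)$ refers to $\theta\to0$, uniformly in the data and in time.

The evader uses $v=v_0$ except during maneuvers. Each maneuver lasts $\theta$ units of time, unless it is cut off at $T$. It starts at the first time $s$ after the end of the preceding one at which $m$ pursuers are within distance $r$ of $y(s)$. By continuity and by \eqref{E2} below, one of them, say $j$, is at distance exactly $r$. Successive maneuvers have alternating signs $\iota=\pm1$. During a maneuver,
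\[
v(t)=\begin{cases}
u_j(t)+\xi,&0\le t-s<\theta^4,\\[2pt]
\beta e(t)+\ell\big(-e(t)\cos\phi(t)+\iota\,e^\perp(t)\sin\phi(t)\big),&\theta^4\le t-s\le\theta .
\end{cases}
\]
The constant vector $\xi\in B(\Delta/4)$ is chosen at time $s$ (see Step 4). The continuous function $\phi$ equals $0$ for $t-s\le\theta^3$, equals $\pi/2$ for $t-s\ge\theta^2$, and is affine in $\ln(t-s)$ in between. Thus, the evader passes the pursuer $j$, runs backward, turns slowly, and then runs sideways. Note that $\|v\|\le b$ always, and $\|v\|\le\beta$ for $t-s\le\theta^3$.

We prove by induction over the maneuvers that $S=\beta$ during each of them and
\begin{align}
\|x_j(t)-y(t)\|&\ge cr,&&0\le t-s\le\theta^3,\label{E1}\\
\|x_i(t)-y(t)\|&\ge\Delta K(t-s)\quad\text{for all }i,&&\theta^3\le t-s\le\theta.\label{E2}
\end{align}
Assume that this is true for the maneuvers before $s$. Put $w=v-v_0$.

\emph{Step 1: deviation from $y_0$.} On each earlier maneuver, $w=\pm\ell e^\perp$ except for an initial part of length $\theta^2$. These parts have total length $O(\theta)$. The integrals of $e^\perp$ over consecutive maneuvers starting at $s'<s''$ differ by at most $C\theta(s''-s')$. Since the signs alternate, the integral of $w$ over any subinterval of $[0,s]$ is $O(\theta)$. By Proposition~\ref{prop_memory}(c),
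\begin{equation}\label{deviation}
\|y(t)-y_0(t)\|\le C\theta^\alpha,\qquad t\le s .
\end{equation}
Let $\theta$ be small. By \eqref{holder} and \eqref{deviation}, the $m$ pursuers that start the maneuver stay within $r_0$ of $y_0$ until its end. Hence, $S=\beta$ there. By $(S.1)$ and \eqref{holder}, all other pursuers stay farther than $r_0/2$ from $y$, so we may disregard them.

By \eqref{holder}, we have $s\ge t_s$ for some $t_s>0$ independent of $\theta$. By \eqref{holder} and \eqref{E2}, at least $c\theta$ units of time separate $s$ from the end of the preceding maneuver.

\emph{Step 2: influence of the past.} Let $s<t\le s+\theta$ and $\sigma=K(t-s)$. Since $\alpha<1$, we have $t-s=o(\sigma)$. The functions $\dot p_i$ and $\dot y_0=k\,v_0(0)+I\dot v_0$ are bounded on $[t_s,T]$. Therefore, by Proposition~\ref{prop_memory}(a),
\begin{gather}
\|x_i(t)-x_i(s)-(I_su_i)(t)\|\le(a+o(1))\sigma,\label{xdisp}\\
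y(t)-y(s)=(I_sw)(t)+Y(t)+o(\sigma),\label{ydisp}
\end{gather}
where $Y(s)=0$ and $\dot Y(t)=\int_0^s\dot k(t-t')w(t')\,dt'$. As $w=0$ on $(s-c\theta,s)$, we have $\|\dot Y\|\le C\theta^{\alpha-1}$. Hence,
\begin{equation}\label{Y1}
Y(t)=o(\sigma),\qquad t-s\le\theta^2 .
\end{equation}
Later, $Y$ need not be small, but it has a favorable sign:
\begin{equation}\label{Y2}
\langle Y(t),\iota e^\perp(s)\rangle\ge-C(t-s),\qquad t-s\le\theta .
\end{equation}
To see this, let $J_1,J_2,\dots$ be the intervals of the earlier maneuvers, counted backward from $s$. If $w$ were equal to $(-1)^i\iota\ell e^\perp(s)$ on each $J_i$, then $\langle\dot Y(t),\iota e^\perp(s)\rangle$ would equal
\[
\ell\sum_i(-1)^{i+1}\int_{J_i}|\dot k(t-t')|\,dt' .
\]
This sum is non-negative, since the $J_i$ have equal lengths and $|\dot k|$ decreases. The error is caused by the variation of $e^\perp$ and by the initial parts of the maneuvers. It is at most
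\[
C\int_0^s|\dot k(t-t')|(s-t')\,dt'+C\theta^2\sum_{i\ge1}(i\theta)^{\alpha-2}\le C,
\]
which proves \eqref{Y2}.

\emph{Step 3: proof of \eqref{E2}.} Let $t-s\ge\theta^3$. For $z\in[\theta,1]$, the vector $w(s+z(t-s))$ differs from $w(t)$ by at most $C\theta+C|\ln z|/|\ln\theta|$. Hence,
\[
(I_sw)(t)=\sigma\int_0^1\alpha(1-z)^{\alpha-1}w(s+z(t-s))\,dz=\sigma\,(w(t)+o(1)).
\]
Here $\|w(t)\|=\ell$, and $w(t)=\iota\ell e^\perp(s)+o(1)$ if $t-s\ge\theta^2$. We substitute this into \eqref{ydisp}, using \eqref{Y1} for $t-s\le\theta^2$ and \eqref{Y2} otherwise. This gives $\|y(t)-y(s)\|\ge(\ell-o(1))\sigma$. On the other hand, $\|x_i(t)-x_i(s)\|\le(2a+o(1))\sigma$ by \eqref{xdisp}, and $r=o(\sigma)$. Since $\ell-2a=2\Delta$, inequality \eqref{E2} follows.

\emph{Step 4: proof of \eqref{E1}.} Put $q=y-x_j$, so that $\|q(s)\|=r$. The function $w-u_j$ equals $\xi-\beta e$ for $t-s<\theta^4$ and $-\ell e-u_j$ for $\theta^4\le t-s\le\theta^3$. In both cases, $\langle w-u_j,-e(s)\rangle\ge a+3\Delta/4-o(1)$. By \eqref{xdisp}--\eqref{Y1}, for any choice of $\xi$,
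\[
\langle q(t),-e(s)\rangle\ge-r+\Delta\sigma/2\ge r,\qquad\theta^4\le t-s\le\theta^3 .
\]
If $\sigma\le r/(2C_H)$, then $\|q(t)\|\ge r/2$ by \eqref{holder}.

It remains to consider $r/(2C_H)\le\sigma\le4r/\Delta$. Here $t-s\le\theta^4$, so $v-u_j=\xi$ on $[s,t)$, and
\[
q(t)=q(s)+Z(\sigma)+\sigma\xi+o(\sigma),
\]
where $Z(\sigma)$ is the increment of $(I(v-u_j))^{[s]}$ over $[s,t]$. The function $Z$ is known at time $s$. It vanishes at zero and, by Proposition~\ref{prop_memory}(a), has Lipschitz constant $a+b$. Hence, on the indicated range of $\sigma$, the curve $\sigma\mapsto-(q(s)+Z(\sigma))/\sigma$ has length at most $C$. For small $c_1>0$, its $c_1$-neighborhood has volume $O(c_1^{n-1})$. Since $n\ge2$, we can fix $c_1$, independent of $\theta$, so that this neighborhood does not cover $B(\Delta/4)$. Choose $\xi\in B(\Delta/4)$ outside it. Then $\|q(t)\|\ge(c_1-o(1))\sigma\ge cr$. The induction is complete.

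Estimate \eqref{deviation} now holds on all of $[0,T]$, so the two rules are $\eps$-close for small $\theta$. Take a radius smaller than both $r$ and the bound in \eqref{E1}. Outside the maneuvers, fewer than $m$ pursuers are within this radius, and $(S.2)$ is inherited from $v_0$. For $t-s\le\theta^3$, the pursuer $j$ is outside it and $\|v\|\le\beta$. During the rest of a maneuver, all pursuers are outside it. Thus, the new rule is $(m-1)$-safe.
\end{proof}

\begin{proposition}\label{prop_evasion}
Let $\|v_*\|_\infty<b_*$ and $\eps>0$. In problem \eqref{aux}, there exist $r>0$ and a rule ensuring $\|y-Iv_*\|_\infty\le\eps$ and $\|x_j(t)-y(t)\|\ge r$ for all $j$ and $t$.
\end{proposition}

\begin{proof}
Choose $\beta\in(a,b_*)$ with $\beta\ge\|v_*\|_\infty$. The rule $v=v_*$ is $N$-safe. Apply Lemma~\ref{lem_maneuver} $N$ times with the accuracy $\eps/N$.
\end{proof}

\section{Critical Speed Ratio}\label{sec_main}

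We say that the pursuers are \emph{$\eps$-dense} in a ball if every point of the ball is within distance $\eps$ of some $x_j^0$. We can now state the main result.

\begin{theorem}\label{thm_main}
Let $n\ge2$, $\alpha\in(0,1)$, $T>0$, and $y^0\in\R^n$, and let conditions $(A.1)$--$(A.3)$ hold.
\begin{enumerate}
\item Let $b<\sqrt5\,a$. For every $R>0$, there is $\eps>0$ such that any finite group of pursuers that is $\eps$-dense in $y^0+B(R)$ has a strategy ensuring capture on $[0,T]$. In particular, the game \eqref{system}, \eqref{index} then has the value $\rho=0$.
\item Let $b>\sqrt5\,a$, let $N$ be arbitrary, and let $x_j^0\ne y^0$ for all $j$. Let $y_*$ be the motion of the evader generated by a control $v_*$ with $\|v_*\|_\infty\le\sqrt{b^2-4a^2}$. For every $\eps>0$, there exist $r>0$ and a strategy of the evader ensuring
\[
\|y(t)-y_*(t)\|\le\eps,\qquad\|x_j(t)-y(t)\|\ge r,\qquad t\in[0,T],\quad j=1,\dots,N .
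\]
In particular, $\rho>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Choose $\tilde b\in(b,\sqrt5\,a)$. By Proposition~\ref{prop_trap}, for the bounds $a$ and $\tilde b$ there is a trap that always captures. Let $a'$ be its speed and $z_j$ its points. Put $f_0=f(0,y^0)$ and $g_0=g(0,y^0)$, and choose $\Lambda\ge1$ with $\|g_0-f_0\|k(\Lambda)\le ak(1)$. For a small $\tau>0$, apply to all motions the transformation
\[
\tilde x(t)=\tau^{-\alpha}(x(\tau t)-y^0)-K(t)f_0,\qquad t\in[0,\Lambda+1].
\]
It preserves capture. The evader's motion becomes $\tilde y=K(t)(g_0-f_0)+I\tilde v$, where $\tilde v(t)=v(\tau t)+g(\tau t,y(\tau t))-g_0$. For small $\tau$, we have $\|\tilde v\|_\infty\le\tilde b$. So, $\tilde y(\Lambda)$ lies in a ball independent of $\tau$ and $v$. Cover this ball by finitely many unit balls with centers $c_i$. By Proposition~\ref{prop_memory}(a) and the choice of $\Lambda$, for some $i$,
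\[
\tilde y(\Lambda+t)-c_i=p(t)+\big(I\tilde v(\Lambda+\cdot)\big)(t),\qquad t\in[0,1],
\]
where $p$ is a free term. Both $i$ and $p$ are known at time $\Lambda$.

Suppose that a separate pursuer starts near each point $c_i+z_j$. Let it move to this point with constant velocity during $[0,\Lambda]$ and stay there. By Proposition~\ref{prop_cut}(a), this path has speed at most $(a-a')/2$ if the initial distance is small enough. After time $\Lambda$, add the controls of the trap to those of the pursuers with the appropriate index $i$. This gives capture.

The paths obtained have speed at most $(a+a')/2$ and are bounded independently of $\tau$. A path with a control $\tilde u$ is realized in \eqref{system} by $u(\tau t)=\tilde u(t)+f_0-f(\tau t,x(\tau t))$, and $\|u\|_\infty\le a$ for small $\tau$. Fix $\tau$ so small that, in addition, $(\Lambda+1)\tau\le T$ and all the points $y^0+\tau^\alpha(c_i+z_j)$ lie in the interior of $y^0+B(R)$. If $\eps$ is small, an $\eps$-dense group contains the required number of distinct pursuers close enough to each of these points.

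2. By the continuous dependence of motions on controls, we may assume that $\|v_*\|_\infty<b_*$. Choose $\eta>0$ so that $\tilde a=a+\eta$ and $\tilde b=b-2\eta$ satisfy $\tilde b>\sqrt5\,\tilde a$ and $\|v_*\|_\infty^2<\tilde b^2-4\tilde a^2$. Decrease $\eps$ so that $\|g(t,y)-g(t,y_*(t))\|\le\eta$ whenever $\|y-y_*(t)\|\le\eps$. Take a smooth function $G$ with
\[
\|G(t)-g(t,y_*(t))\|\le\min\{\eta,\eps/(2K(T))\},\qquad t\in[0,T].
\]
Extend $f(t,x_j(t))$ to $t<0$ by its initial value, and let $F_j(t)$ be its mean over $[t-h,t]$. By the equicontinuity of motions, we can fix $h>0$ so that $\|F_j(t)-f(t,x_j(t))\|\le\eta$ for all controls. The functions $F_j$ are non-anticipative, uniformly bounded, and uniformly Lipschitz. We have $x_j-y^0-IG=p_j+I\tilde u_j$, where
\[
p_j=x_j^0-y^0+I(F_j-G),\qquad\tilde u_j=u_j+f(\cdot,x_j)-F_j .
\]
These data satisfy \eqref{aux} with the bound $\tilde a$ and suitable $r_*$ and $C_0$. Let $\tilde v$ be given by Proposition~\ref{prop_evasion} for $\tilde a$, $\tilde b$, $v_*$, and $\eps/2$. The path $y=y^0+IG+I\tilde v$ satisfies both required inequalities. It is the motion generated by $v=\tilde v+G-g(\cdot,y)$, and $\|v\|_\infty\le\tilde b+2\eta=b$.
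\end{proof}

For systems without drift, we obtain a version of the lion and man problem on an unbounded time interval, and we show that the bound $\sqrt{b^2-4a^2}$ cannot be improved.

\begin{theorem}\label{thm_simple}
Let $n\ge2$, $\alpha\in(0,1)$, and $f=g=0$.
\begin{enumerate}
\item Let $b<\sqrt5\,a$. There exist $N$ and $C$, depending only on $n$, $\alpha$, $a$, and $b$, with the following property. For any $R>0$ and any initial points in $B(R)$, $N$ pursuers have a strategy that captures, by the time $CR^{1/\alpha}$, every evader that remains in $B(R)$. The pursuers themselves are not confined to $B(R)$.
\item Let $b>\sqrt5\,a$ and $\eps>0$. For any $N$ and any $x_j^0\ne y^0$, the evader has a strategy that avoids capture on $[0,\infty)$ and keeps it in $y^0+B(\eps)$.
\item Let $b>\sqrt5\,a$, and let $y_*=y^0+Iv_*$ be a path on $[0,T]$ with $\|v_*\|_\infty>\sqrt{b^2-4a^2}$. There exist $R,\eps>0$ such that any finite group that is $\eps$-dense in $y^0+B(R)$ has a strategy that captures every evader satisfying $\|y-y_*\|_\infty\le\eps$.
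\end{enumerate}
\end{theorem}

\begin{proof}
1. By scaling, assume that $R=1$. Take a trap that always captures, with a speed $a'$ and points $z_1,\dots,z_N$. Let the pursuer $j$ move to $z_j$ with constant velocity during $[0,\Lambda]$ and stay there. By Proposition~\ref{prop_cut}(a), this path has speed $O(\Lambda^{-\alpha})$, which is at most $a-a'$ for large $\Lambda$. If $\|y(\Lambda)\|\le1$, then $y^{[\Lambda]}(\Lambda+\cdot)$ is a free term. Adding the controls of the trap gives capture on $[\Lambda,\Lambda+1]$.

2. On the intervals $[i,i+1]$, $i=0,1,\dots$, apply Proposition~\ref{prop_evasion} successively, with $v_*=0$, the accuracy $2^{-i-1}\eps$, and $p_j(t)=(x_j^{[i]}-y^{[i]})(i+t)$. Here $C_0=a+b$, and $r_*$ is the initial distance or the distance guaranteed on the preceding interval. By Proposition~\ref{prop_memory}(b), the values of $y^{[i]}$ lie in the convex hull of $y([0,i])$. Hence, the total deviation from $y^0$ is at most $\eps$.

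3. By the Lebesgue differentiation theorem, there exist $\beta>b_*$ and $W=[s,s+\tau]\subset(0,T]$ with $\|\int_Wv_*\|>\beta\tau$. If $\eps$ is small and $\|y-y_*\|_\infty\le\eps$, then $\|y(s)-y_*(s)\|\le\tau^\alpha$ and, by \eqref{primitive}, $\|\int_Wv\|>\beta\tau$. Take a $\beta$-trap from Proposition~\ref{prop_trap}. For large $R$ and small $\eps$, the pursuers can occupy the points $y_*(s)+\tau^\alpha z_j$ by time $s$, as in the proof of Theorem~\ref{thm_main}. On $W$, they use the rescaled trap with the free term $\tau^{-\alpha}(y^{[s]}(s+\tau t)-y_*(s))$. Since $\|\int_Wv\|>\beta\tau$, capture occurs.
\end{proof}

\begin{remark}
The threshold does not depend on which side observes the current control of the other. Indeed, we can apply the result of \cite{G20} quoted in Sect.~\ref{sec_value}. In part 1 of Theorem~\ref{thm_main}, for every $\zeta>0$, the same finite group has a step-by-step feedback procedure ensuring $\gamma\le\zeta$. In part 2, the evader has such a procedure ensuring $\gamma\ge r/2$.
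\end{remark}

\begin{remark}
The critical ratio is discontinuous at $\alpha=1$. The construction of the carriers in Lemma~\ref{lem_improve} relies on the factor $h^{1-\alpha}$ in Proposition~\ref{prop_cut}(a), which tends to zero with $h$ only for $\alpha<1$. The assumption $n\ge2$ is used only for evasion, in Lemmas~\ref{lem_regular} and~\ref{lem_maneuver}.
\end{remark}

\section{Conclusion}\label{sec_concl}

For Caputo dynamics of any order $\alpha\in(0,1)$ in dimension $n\ge2$, with additive controls ranging over Euclidean balls, we have shown that the ratio $b/a=\sqrt5$ separates capture by dense finite groups from evasion of all finite groups. Above this ratio, the evader can follow any motion whose control is bounded by $\sqrt{b^2-4a^2}$, and, in the absence of drifts, this bound is exact. Two questions remain open. The first is the outcome at $b=\sqrt5\,a$. The second is the least number of pursuers needed for $a<b<\sqrt5\,a$; our construction gives a finite but very large number, which we have not estimated.

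\end{document}
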